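# Two faces, one angle: Why feature noise simplifies random boolean functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature noise changes which prediction rule is best, and the new rule is often less sensitive than the function that generated the labels. Peters et al. (2026) quantified this effect with an arccosine formula for random boolean functions on $n$ bits with bitflip rate $p$. Their derivation passes through Fourier coefficients, a covariance matrix, a bivariate central limit theorem and Sheppard's formula. Here we give a shorter proof. Cutting the cube into two faces produces two *independent* sums of random signs, so the scalar central limit theorem suffices. The arccosine is then simply the angle between $(1-p,p)$ and $(p,1-p)$. The same two sums also give an exponentially small error bound and the exact range of $n$ in which expected sensitivity decreases.

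## 1 Introduction

A learner that minimizes its error on corrupted inputs is aiming at the best predictor for those inputs, which may differ from the target function. Peters et al. (2026) use this distinction to explain why transformers often fail to recover boolean functions from noisy features. Their main theoretical result (their Proposition 2) concerns a uniformly random target on $n$ bits. The target has expected sensitivity $n/2$, whereas the best predictor at bitflip rate $p$ has expected sensitivity asymptotic to

$$
\frac n\pi\arccos\left(\frac{2p(1-p)}{p^2+(1-p)^2}\right).
$$

The argument of the arccosine is the normalized inner product of two vectors in the plane. Can the result be proved by looking at that plane directly? We show that it can, using one coordinate for each of two opposite faces of the cube.

**Our contributions:** (i) We prove the formula and the resulting decrease in sensitivity for every $p\in(0,1/2]$, with no Fourier expansion on the cube, covariance calculation or correlated Gaussians. The proof is the three paragraphs of Appendix A.2. (ii) Separately, we make the statement quantitative, by bounding the error in the formula and determining exactly how large $n$ must be for the decrease to occur.

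### 1.1 Prior work

**Sensitivity of the optimal predictor:** The only earlier proof we know is that of Peters et al. (2026). They compute second moments of the Fourier coefficients of a random function, and expand the noise operator in that basis to find the covariance of its values at adjacent inputs. They then invoke a central limit theorem for this correlated pair and apply Sheppard's formula. We keep their plan of examining one edge and passing to a Gaussian limit. Our change is to use variables that are exactly independent at every $n$, which removes the intervening calculations. We also verify the condition that no summand dominates, which their argument leaves implicit.

**Self-predicting functions:** Weinberger and Shayevitz (2018) study functions that equal their own optimal predictor. Their Proposition 4.2 shows that every function has this property when $(1-p)^n>1/2$, which is the easy direction of our Proposition 2(b). Splitting the noise operator along one coordinate is a standard device, used for example in their Proposition 3.1.

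**Angles and sign changes:** A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. This classical observation is the rounding lemma of Goemans and Williamson (1995), and it underlies the usual proof of Sheppard's formula (see O'Donnell, 2014). Moore and Russell (2014) use a related argument for the sensitivity of randomly rotated threshold functions. We need only the planar case, which we prove where it is used.

## 2 Background

We write boolean functions as $f:\{0,1\}^n\to\{-1,1\}$, so the values of a uniformly random $f$ are independent fair signs. Let $x^{\oplus i}$ be the string $x$ with bit $i$ flipped. A function $g$ *cuts* the edge $\{x,x^{\oplus i}\}$ if it takes different values at the two ends. Its *sensitivity* is

$$
\mathrm I[g]:=\sum_{i=1}^n\Pr_x\big(g(x)\ne g(x^{\oplus i})\big),
$$

where $x$ is uniform. A random $f$ cuts each edge with probability $1/2$, so $\mathbb E_f[\mathrm I[f]]=n/2$.

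Feature noise flips each input bit independently with probability $p$. Put $q:=1-p$ and let $\mathrm{wt}$ denote Hamming weight. The *noise operator* $T=T_{1-2p}$ and the *optimal predictor* are

$$
Tf(x):=\sum_{e\in\{0,1\}^n}p^{\mathrm{wt}(e)}q^{\,n-\mathrm{wt}(e)}f(x\oplus e),
\qquad
f_N^*:=\operatorname{sign}(Tf).
$$

We take $\operatorname{sign}(0)=1$, although Proposition 1 holds however ties are broken. Finally, let $\theta$ be the angle between the vectors $(q,p)$ and $(p,q)$:

$$
\theta=\arccos\left(\frac{2pq}{p^2+q^2}\right).
$$

## 3 Feature noise reduces sensitivity according to a planar angle

Each edge of the cube joins two opposite faces. Noise on the other $n-1$ bits replaces the values of $f$ on these faces by two weighted averages, $A$ and $B$. Noise on the remaining bit mixes them, giving $qA+pB$ at one end of the edge and $pA+qB$ at the other. The edge is therefore cut when the line perpendicular to $(A,B)$ separates $(q,p)$ from $(p,q)$. For large $n$ this line has a nearly uniform direction, which leads to the result of Peters et al.

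**Proposition 1** (Peters et al., 2026). *Fix $p\in(0,1/2]$ and draw $f$ uniformly from the boolean functions on $n$ bits. Then*

$$
\lim_{n\to\infty}\frac{\mathbb E_f[\mathrm I[f_N^*]]}{n}
=\frac1\pi\arccos\left(\frac{2p(1-p)}{p^2+(1-p)^2}\right).
\tag{1}
$$

*Consequently, $\mathbb E_f[\mathrm I[f]]>\mathbb E_f[\mathrm I[f_N^*]]$ for all sufficiently large $n$.*

The proof is in Appendix A.2. At the endpoints, Eq. 1 holds without taking a limit: $f_N^*=f$ when $p=0$, and $f_N^*$ is constant when $p=1/2$.

### 3.1 Large $n$ versus finite $n$

How accurate is the formula, and how many bits are enough? The two face averages answer both questions.

**Proposition 2.** *Let $n\ge1$ and $p\in(0,1/2]$, and let $f$ be uniformly random.*

*(a) With $\varepsilon_n:=(1+p^2/q^2)^{-(n-1)/2}$,*

$$
\left|\mathbb E_f[\mathrm I[f_N^*]]-\frac{n\theta}{\pi}\right|\le 3n\varepsilon_n .
$$

*(b) If $q^n\le1/2$, then $\mathbb E_f[\mathrm I[f]]>\mathbb E_f[\mathrm I[f_N^*]]$. Otherwise the two expectations are equal.*

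Appendix A.3 contains the proof, none of which is needed for Proposition 1. Part (a) shows that for fixed $p$ the error tends to zero even without dividing by $n$. Part (b) shows that the restriction to large $n$ in Proposition 1 is necessary. For $n=5,6,7$, the threshold rates $1-2^{-1/n}$ are about $0.13$, $0.11$ and $0.09$. This agrees with the observation of Peters et al. that their random juntas of these sizes usually satisfied $f=f_N^*$ at rates below roughly $0.10$.

## 4 Discussion

**Limitations:** These statements are averages over uniformly random targets. Peters et al. report an individual function whose optimal predictor is more sensitive than the function itself. Our argument also requires the bitflips to be independent, although their rates may differ (Appendix A.4).

**Future work:** For structured targets, such as random monotone functions, the two faces are dependent. It would be useful to know for which such families the joint law of the face averages can still be determined.

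### 4.1 Conclusion

Whether the optimal predictor cuts an edge depends on just two numbers. For a random target they are independent, identically distributed and asymptotically Gaussian, so the limiting sensitivity per bit is the fraction of a circle occupied by two sectors.

# Appendices

## A Background and proofs

### A.1 Sums of random signs

We use the scalar central limit theorem in the following form. *Let $S=\sum_j a_j\xi_j$ be a finite sum, where the $\xi_j$ are independent fair signs and $\sum_j a_j^2=1$. Along any sequence of such sums with $\varepsilon:=\max_j|a_j|\to0$, the distribution of $S$ converges to the standard normal.*

This is Lévy's continuity theorem applied to

$$
\mathbb E[e^{itS}]=\prod_j\cos(ta_j)=\exp\big(-t^2/2+O(t^4\varepsilon^2)\big),
\qquad |t|\varepsilon\le1 .
$$

### A.2 Proof of Proposition 1

*Proof.* Permuting or flipping input coordinates commutes with $T$ and preserves the law of $f$. Hence $f_N^*$ cuts every edge with the same probability $P_n$, and $\mathbb E_f[\mathrm I[f_N^*]]=nP_n$. Consider the edge joining $(0,\mathbf 0)$ to $(1,\mathbf 0)$. For $y\in\{0,1\}^{n-1}$, let $w_y:=p^{\mathrm{wt}(y)}q^{\,n-1-\mathrm{wt}(y)}$, and set

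$$
A:=\sum_y w_yf(0,y),\qquad B:=\sum_y w_yf(1,y).
$$

By definition, $Tf(0,\mathbf 0)=qA+pB$ and $Tf(1,\mathbf 0)=pA+qB$. Thus $P_n=\Pr((A,B)\in W)$, where

$$
W:=\{(a,b)\in\mathbb R^2:\operatorname{sign}(qa+pb)\ne\operatorname{sign}(pa+qb)\}.
$$

The sums $A$ and $B$ use disjoint sets of values of $f$, so they are independent. Each has variance $\sigma^2=\sum_yw_y^2=(p^2+q^2)^{n-1}$, and since $0<p\le q$,

$$
\max_y\frac{w_y}{\sigma}=\left(\frac{q}{\sqrt{p^2+q^2}}\right)^{n-1}\longrightarrow0 .
\tag{2}
$$

So $A/\sigma$ and $B/\sigma$ each converge in distribution to a standard normal. By independence, $(A,B)/\sigma$ converges to a pair $G=(G_1,G_2)$ of independent standard normals. The density $e^{-(a^2+b^2)/2}/2\pi$ of $G$ depends only on the radius, so the direction of $G$ is uniform.

The set $W$ consists of two opposite sectors, each of angle $\theta$, bounded by the lines perpendicular to $(q,p)$ and $(p,q)$. It is invariant under positive scaling, and $G$ lies on those lines with probability zero. Therefore

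$$
P_n=\Pr\big((A,B)/\sigma\in W\big)\longrightarrow\Pr(G\in W)=\frac{2\theta}{2\pi},
$$

which is Eq. 1. Since $pq>0$ we have $\theta<\pi/2$, so $nP_n<n/2=\mathbb E_f[\mathrm I[f]]$ for all large $n$. $\square$

A tie occurs only when $(A,B)$ lies on one of the two lines. This has probability tending to zero, so the tie-breaking rule does not affect the limit.

### A.3 Proof of Proposition 2

We keep the notation above. Part (a) uses the Berry–Esseen theorem (Esseen, 1942). For $S$ as in Appendix A.1 and $\Phi$ the standard normal distribution function, it states that

$$
\sup_t|\Pr(S\le t)-\Phi(t)|\le C\sum_j|a_j|^3 .
$$

We may take $C=3/4$, since Tyurin (2009) obtains $0.5606$.

*Proof of (a).* The maximum in Eq. 2 equals $\varepsilon_n$, so $\sum_y(w_y/\sigma)^3\le\varepsilon_n$. By taking differences and one-sided limits in the Berry–Esseen bound, the probability that $A/\sigma$ lies in any given interval is within $\frac32\varepsilon_n$ of the standard normal probability. The same holds for $B/\sigma$.

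For fixed $b$, the set $\{a:(a,b)\in W\}$ is a possibly empty interval, with endpoints $-pb/q$ and $-qb/p$. The sections with $a$ fixed are intervals by symmetry. Take $G$ independent of $f$. Conditioning on $B$ in the first line below and on $G_1$ in the second gives

$$
\begin{aligned}
\big|P_n-\Pr((G_1,B/\sigma)\in W)\big|&\le\tfrac32\varepsilon_n,\\
\big|\Pr((G_1,B/\sigma)\in W)-\Pr(G\in W)\big|&\le\tfrac32\varepsilon_n .
\end{aligned}
$$

Hence $|P_n-\theta/\pi|\le3\varepsilon_n$, and multiplying by $n$ proves (a). $\square$

*Proof of (b).* If $q^n>1/2$, the term $e=0$ in $Tf(x)$ outweighs all the others combined. Then $f_N^*=f$ for every $f$.

Now suppose $q^n\le1/2$. If $A$ and $B$ have the same sign, so do their convex combinations, and the edge is not cut. Writing $\alpha:=\Pr(A\ge0)$, we get

$$
P_n\le\Pr(\operatorname{sign}A\ne\operatorname{sign}B)=2\alpha(1-\alpha)\le\tfrac12 .
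$$

To make the first inequality strict, it suffices to find one $f$ with $A=1$ and $-p/q\le B<0$. For such an $f$, the signs of $A$ and $B$ differ, but $qA+pB\ge pA+qB\ge0$, so the edge is not cut.

Start from $f\equiv1$, for which $A=B=1$. Change the values $f(1,y)$ to $-1$ one at a time, beginning with $y=\mathbf 0$, and stop as soon as $B<0$. This must happen, since changing all of them gives $B=-1$. There are two cases.

- If we stop after the first change, then $p+qB=1-2q^n\ge0$.
- Otherwise $1-2q^{n-1}\ge0$. The last change is at some $y\ne\mathbf 0$, and it lowers $B$ from a nonnegative value by $2w_y\le2pq^{n-2}\le p/q$.

In both cases $A=1$ and $-p/q\le B<0$, so $P_n<1/2$. $\square$

### A.4 Unequal noise rates

Peters et al. suggest that their result should extend to independent bitflips with unequal rates $p_j\in(0,1/2]$. The argument above gives this extension. Flipping coordinates is still a symmetry, so all edges in direction $i$ are cut with the same probability $P_{n,i}$. Split the cube along coordinate $i$, and let $w_y$ be the probability of the error pattern $y$ on the other bits. With $q_j:=1-p_j$, we have $\max_yw_y=\prod_{j\ne i}q_j$ and $\sigma^2=\prod_{j\ne i}(p_j^2+q_j^2)$. The proof of Proposition 2(a) then yields

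$$
\left|P_{n,i}-\frac1\pi\arccos\left(\frac{2p_iq_i}{p_i^2+q_i^2}\right)\right|
\le3\prod_{j\ne i}\left(1+\frac{p_j^2}{q_j^2}\right)^{-1/2}.
$$

Summing over $i$ determines $\mathbb E_f[\mathrm I[f_N^*]]$ up to an exponentially small error whenever the rates are bounded away from zero.
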